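# Deterministic Multi-item Lot-sizing: Reaching the Lagrangian Bound with a Constant Number of Extra Lots per Week

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lot-sizing, Bounded Number of Setups, Lagrangian Relaxation, Rounding, Necklace Splitting.

**Abstract:** We study deterministic multi-item lot-sizing with holding and backorder costs, no setup cost, a weekly capacity, and at most $N$ setups per week. We prove that for every solution of the Dantzig–Wolfe relaxation there is a production plan of no larger cost that exceeds it, in each week, by at most eight setups and eight times the volume of its largest lot. The bound depends neither on the horizon nor on the number of references. Without the capacity constraint, $N+1$ setups per week suffice, and $N$ do not in general. For lots of arbitrary size, $k+8$ extra setups and a relative overtime of $8/k$ suffice, while no fixed number of extra setups suffices without overtime. These are existence results, based on a topological theorem. We also give a polynomial algorithm, in which the constant eight becomes logarithmic.

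## 1 INTRODUCTION

A production line shared by many references has two scarce resources: the volume it can produce in a week, and the number of times it can be set up. The second one is usually represented by a cost. De Saint Germain, Leclère and Meunier (2018) proposed instead to bound the number of setups per week by an integer $N$. They showed that the deterministic problem is strongly NP-hard for $N\ge3$ and that the value of its continuous relaxation does not depend on $N$. They also reported that two natural extended formulations do no better. One may therefore ask whether any tractable relaxation describes this constraint accurately.

The classical candidate is the relaxation of (Manne, 1958, Dzielinski and Gomory, 1965), in which each reference follows a convex combination of complete production schedules. Its value is the Lagrangian bound obtained by pricing setups and capacity. The classical guarantee is that a basic solution has no more fractional references than linking constraints. Over $T$ weeks, this allows up to $2T$ additional setups in a single week.

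Better guarantees are known in special cases. When every schedule consists of one lot and there is one resource, an excess of one lot per week suffices (Shmoys and Tardos, 1993). When there is no capacity and early production is forbidden, the problem is known as broadcast scheduling. There, doubling the number of broadcasts suffices to reach the linear programming bound (Gandhi et al., 2006), and a polylogarithmic approximation ratio is known without augmentation (Bansal et al., 2014). The constant-factor algorithms of (Levi et al., 2008, Li, 2017) concern a different model, in which all references share one joint setup.

The present work proves a theorem of the Shmoys–Tardos type for lot-sizing itself, where a reference has many interdependent lots. For holding and backorder costs and a fixed number of resources, a constant number of extra lots per week is enough to round any fractional solution at no cost. To our knowledge, no such constant bound was known. The theorem also covers setup times, as in (Trigeiro et al., 1989), when there is no setup cost.

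The main new ingredient is an ordering of the lots of two schedules. Along it, one can switch from one schedule to the other by adding two lots in a single week, however far apart their inventories are. We combine it with three existing ideas:

- splitting a necklace with one cut per color (Alishahi and Meunier, 2017), which we extend to vectors;
- rounding by repeated halving (Lovász et al., 1986);
- the floating intervals of (Alon and Graur, 2021), whose cuts we show how to spread evenly over the weeks.

Necklace splitting has also been used to round fractional matchings, see for instance (Hogan et al., 2026).

Our results concern the deterministic problem. Section 6 shows that they extend to random demand when production is fixed in advance, and that they fail for adaptive policies.

## 2 PROBLEM FORMULATION AND MODEL

A set $\mathcal R$ of references is produced over $T$ weeks. Reference $r$ has demands $d^r_t\ge0$, an initial inventory $s_0^r$, and a unit holding cost $h^r$ per week. The unit backorder cost is $\gamma$ per week. The cumulative net demand is $D^r_t=(d^r_1+\dots+d^r_t-s^r_0)^+$. We ignore the holding cost of the initial inventory, which is a constant, and the references with $D_T^r=0$.

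Producing more than $D^r_T$ is useless. We therefore identify the *units* of reference $r$ with the points $u\in(0,D^r_T]$. Unit $u$ is due in week $\tau(u)=\min\{t: u\le D^r_t\}$. Producing it in week $t\in\{1,\dots,T+1\}$ costs

$$\kappa^r(u,t)=h^r(\tau(u)-t)^++\gamma\,(t-\tau(u))^+,\tag{1}$$

where the fictitious week $T+1$ means that the unit is never produced. Let a step function $p$ assign units to weeks, and let $Y_t$ be the measure of $\{p\le t\}$. Then

$$\int\kappa^r(u,p(u))\,du=\sum_{t=1}^T\Big(h^r\,|\{p\le t<\tau\}|+\gamma\,|\{\tau\le t<p\}|\Big)\ge\sum_{t=1}^T\Big(h^r(Y_t-D^r_t)^++\gamma(D^r_t-Y_t)^+\Big),$$

with equality if $p$ is nondecreasing. The right-hand side is the usual inventory cost. The costs (1) thus have the following two properties.

**(C1)** If $t$ lies between $t'$ and $t''$, then $\kappa^r(u,t)\le\max\{\kappa^r(u,t'),\kappa^r(u,t'')\}$.

**(C2)** Replacing an assignment by its nondecreasing rearrangement does not increase its cost.

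Theorems 1 to 3 hold for all nonnegative costs that are step functions of $u$ and satisfy (C1) and (C2).

A *lot* is a week in $\{1,\dots,T+1\}$ together with a positive volume. A *schedule* of $r$ is a finite collection of lots of total volume $D^r_T$. Several lots may share a week, which can only overestimate the number of setups. We lay out the lots by nondecreasing week, as consecutive half-open intervals of units. This defines an assignment, and hence the cost of the schedule.

A *plan* $P$ consists of one schedule per reference. We write $c(P)$ for its cost, and $n_t(P)$ and $v_t(P)$ for the number and total volume of its lots in week $t\le T$. A *fractional plan* $\lambda$ consists of one finitely supported probability distribution on schedules per reference. We extend $c$, $n_t$ and $v_t$ to it by taking expectations. We set

$$\mathrm{OPT}(N,C)=\min\{c(P): n_t(P)\le N,\ v_t(P)\le C\ \text{ for all }t\le T\},$$

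and we define $\mathrm{LP}(N,C)$ in the same way over fractional plans. The deterministic problem of (de Saint Germain et al., 2018) is $\mathrm{OPT}(N,1)$, and $\mathrm{LP}(N,C)\le\mathrm{OPT}(N,C)$.

For the costs (1), the relaxation is solvable in polynomial time by a standard argument, in the spirit of (Zangwill, 1969). Take a schedule, and round every $Y_t$ to one of its two neighbors in $\{0,D_1^r,\dots,D_T^r\}$ without bias, using one uniform random threshold for all $t$. This preserves monotonicity, the expected volumes and the expected cost, and it creates no setup. We may thus restrict ourselves to schedules whose $Y_t$ lie in this set. These are the paths of an acyclic network with $O(T^3)$ arcs. The relaxation is therefore a flow problem with $2T$ side constraints, and it has an optimal solution with $O(T^3)$ schedules per reference.

Finally, we allow $m\ge1$ general *resources*. Each reference has a maximal lot volume $q^r$. A lot of $r$ with volume $v$ in week $t\le T$ consumes the vector $\alpha^r_t+v\beta^r_t$, where $\alpha^r_t,\beta^r_t\in\mathbb R^m_+$. We normalize so that

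$$\alpha^r_t+q^r\beta^r_t\le\mathbf 1 .$$

A schedule of $r$ is *admissible* if all its lots have volume at most $q^r$. A plan or fractional plan is admissible if all its schedules are. We denote by $a_t(\cdot)\in\mathbb R_+^m$ its consumption in week $t$. Lots of week $T+1$ consume nothing, so they can be subdivided freely.

## 3 RESULTS

**Theorem 1.** *Assume (C1) and (C2). For every admissible fractional plan $\lambda$, there is an admissible plan $P$ such that*

$$c(P)\le c(\lambda)\qquad\text{and}\qquad a_t(P)\le a_t(\lambda)+4m\,\mathbf 1\quad\text{for all }t\le T.$$

For example, suppose that setup times and processing times share a single weekly capacity. The overtime is then at most four times the duration of the longest lot of $\lambda$, setup included. The capacities may vary from week to week.

When only setups are counted, we obtain the best possible constant.

**Theorem 2.** *Assume (C1) and (C2). For every fractional plan $\lambda$, there is a plan $P$ such that $c(P)\le c(\lambda)$ and $n_t(P)\le\lceil n_t(\lambda)\rceil+1$ for all $t\le T$.*

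The proofs of these two theorems do not yield polynomial algorithms. The next theorem provides one, with a larger excess.

**Theorem 3.** *Assume (C1) and (C2), let $m$ be fixed, and let all data be rational and given explicitly. From an admissible fractional plan $\lambda$ whose schedules have $M$ lots in total, one can compute in polynomial time an admissible plan $P$ such that $c(P)\le c(\lambda)$ and $a_t(P)\le a_t(\lambda)+O(\log(2MT))\,\mathbf 1$ for all $t\le T$.*

Here are the consequences for the problem with a bounded number of setups.

**Corollary 4.** *For the costs (1) and all integers $N,k\ge1$, the following hold.*

(i) $\mathrm{OPT}(N+1,\infty)\le\mathrm{LP}(N,\infty)$.

(ii) *If some optimal solution of $\mathrm{LP}(N,1)$ has only lots of volume at most $q$ in weeks $1,\dots,T$, then* $\mathrm{OPT}(N+8,\,1+8q)\le\mathrm{LP}(N,1)$.

(iii) $\mathrm{OPT}(N+k+8,\,1+8/k)\le\mathrm{LP}(N,1)$.

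(iv) *Let $\Lambda=\log(2kT|\mathcal R|)$. In time polynomial in the input size and $k$, one can compute a plan of cost at most $\mathrm{OPT}(N,1)$ that has at most $N+k+O(\Lambda)$ setups and a volume of at most $1+O(\Lambda/k)$ in each week.*

*Proof.* Part (i) follows from Theorem 2. For (ii), apply Theorem 1 with $m=2$, letting a lot of volume $v$ consume $(1,v/q)$.

For (iii), take an optimal fractional plan and divide each lot of volume $v$ into $\lceil kv\rceil\le 1+kv$ lots of volume at most $q=1/k$. The expected number of lots in each week is now at most $N+k$. Apply Theorem 1 as before.

For (iv), no feasible plan produces more than $T$ units of a reference. Replacing $D^r_t$ by $\min\{D^r_t,T\}$ therefore only shifts the cost by a constant. After this replacement, the fractional plan used for (iii) has a number of lots polynomial in $kT|\mathcal R|$. Apply Theorem 3 to it. □

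Part (i) gives, for $N\ge2$,

$$\mathrm{LP}(N,\infty)\le\mathrm{OPT}(N,\infty)\le\mathrm{LP}(N-1,\infty).$$

By linear programming duality, $\mathrm{LP}(N,\infty)$ is the best bound obtained by replacing the weekly limit with week-dependent setup costs. In this sense, without capacity, bounding the setups and pricing them differ by at most one setup per week.

## 4 METHOD

We replace a fractional plan by $2^J$ schedules per reference, and we halve this number $J$ times. A halving step pairs the schedules, exchanges lots within the pairs, and keeps one schedule from each pair. The proofs of Theorems 1 and 2 rest on three lemmas.

### 4.1 Ordering the Lots of Two Schedules

Suppose that the lots of two schedules $A$ and $B$ of a reference are arranged in a sequence. Each unit $u$ belongs to one lot of $A$ and to one lot of $B$. We denote by $I(u)$ the part of the sequence going from one of these two lots to the other, both included.

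**Lemma 5.** *If all lots of $A$ and $B$ have volume at most $q$, they can be arranged so that*

(a) *the weeks are monotone along every $I(u)$;*

(b) *for every term of the sequence, the units $u$ such that $I(u)$ contains this term have measure at most $2q$.*

Sorting the lots by week gives (a), but the measure in (b) can then be as large as the difference between the two inventories.

*Proof.* If $A$ and $B$ have a common interior breakpoint, we treat the two sides separately and concatenate the sequences. We may thus assume that there is none. The case where both consist of a single lot is trivial, and we exclude it.

Call a lot *inner* if it is contained in a lot of the other schedule, and *outer* otherwise. No lot of $A$ has the same interval as a lot of $B$, so the lot containing an inner lot is outer. Let $w_1,\dots,w_s$ be the outer lots from left to right.

For $j<s$, the right endpoint of $w_j$ lies in the interior of a lot of the other schedule. That lot is outer, and it is $w_{j+1}$. Hence consecutive outer lots overlap and belong to different schedules, while nonconsecutive ones are disjoint. The two lots containing a given unit are therefore either two consecutive outer lots, or an inner lot and the outer lot containing it.

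We distribute the inner lots among groups $G_0,\dots,G_s$. An inner lot contained in $w_j$ goes to $G_{j-1}$ if its week is at most that of $w_j$, and to $G_j$ otherwise. We sort each group by nondecreasing week and take the sequence

$$G_0,\ w_1,\ G_1,\ w_2,\ \dots,\ w_s,\ G_s .$$

We claim that every $x\in G_j$ satisfies

$$\operatorname{week}(w_j)\le\operatorname{week}(x)\le\operatorname{week}(w_{j+1}),$$

where the nonexistent lots $w_0$ and $w_{s+1}$ are ignored. If $x\subset w_j$, the first inequality holds by construction. The second holds because $x$ belongs to the same schedule as $w_{j+1}$ and precedes it. The case $x\subset w_{j+1}$ is symmetric.

The weeks are thus monotone along each segment $(w_j,G_j,w_{j+1})$. They are nondecreasing if $G_j$ is nonempty, and otherwise the segment has at most two terms. Every $I(u)$ lies in one segment, which proves (a).

If $w_j\in I(u)$, then $w_j$ is an end of $I(u)$, and so $u\in w_j$. If $I(u)$ contains a lot of $G_j$, then $u\in w_j\cup w_{j+1}$. This proves (b). □

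In Section 5, we insert *blank* terms between consecutive lots, one for each intermediate week, in order. This preserves (a). It also preserves (b), because an $I(u)$ containing a blank contains the two lots around it.

### 4.2 Exchanging Lots

Consider a sequence in which term $i$ has a week and a vector $z_i\in\mathbb R^m$. A *splitting* consists of a set of terms, called *cuts*, and of numbers $\xi_i\in[-1,1]$, such that:

**(S1)** $\xi_i=\pm1$ if $i$ is not a cut, and $\xi_i=\xi_{i+1}$ if neither $i$ nor $i+1$ is a cut;

**(S2)** $\displaystyle\sum_{i:\operatorname{week}(i)=t}\xi_iz_i=0$ for every week $t$.

A *family of level $j$* consists of $2^j$ admissible schedules per reference, repetitions allowed. Its cost and its consumption are the sums over all its schedules. A family of level $0$ is a plan.

To a family $F$ of level $j\ge1$ we associate a sequence as follows. We group the schedules of each reference into pairs $(A,B)$, order the lots of each pair by Lemma 5, and concatenate the results, possibly with blanks. Let $y_i$ be the consumption of term $i$, which is zero for a blank. We set $z_i=y_i$ for the lots of the first schedule of a pair, and $z_i=-y_i$ otherwise.

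The *counting case* is the one where $m=1$, every lot of a week $t\le T$ consumes $1$, $q^r=D^r_T$, and there are no blanks.

**Lemma 6.** *From a splitting of this sequence with at most $b$ cuts in each week, one obtains two families $F^+$ and $F^-$ of level $j-1$ such that, for all $t\le T$,*

$$c(F^+)+c(F^-)\le c(F),\qquad a_t(F^\pm)\le\tfrac12a_t(F)+2b\,\mathbf 1 .$$

*In the counting case, they moreover satisfy*

$$n_t(F^\pm)\le\tfrac12n_t(F)+b,\qquad n_t(F^+)+n_t(F^-)\le n_t(F)+b.\tag{2}$$

*Proof.* We turn each pair $(A,B)$ of a reference $r$ into two schedules $S^+$ and $S^-$. The schedule $S^+$ receives the uncut lots of $A$ with $\xi_i=1$ and the uncut lots of $B$ with $\xi_i=-1$. The schedule $S^-$ receives the other uncut lots. For each cut, both schedules receive a *special lot* in the week of that cut.

We now assign every unit $u$ to one lot of $S^+$ and to one lot of $S^-$.

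If $I(u)$ contains no cut, its two ends have the same sign by (S1). One of them thus went to $S^+$ and the other to $S^-$, and $u$ stays in both.

Otherwise, let $x$ be the end of $I(u)$ whose week is cheaper for $u$, ties being broken in favor of $A$. If $x$ is a cut, both schedules put $u$ in their special lot for $x$. If $x$ is not a cut, the schedule that received $x$ keeps $u$ in $x$, and the other schedule puts $u$ in its special lot for the first cut of $I(u)$. By Lemma 5(a) and (C1), the week of that cut costs no more for $u$ than the more expensive end of $I(u)$.

In all cases, the total cost of $u$ in $S^+$ and $S^-$ is at most its total cost in $A$ and $B$. We give each lot the volume of the units assigned to it, and we discard empty lots. By (C2), laying out the lots by week does not increase the cost. This proves the inequality on costs.

An uncut lot only keeps some of its own units, so its consumption does not grow. By Lemma 5(b), a special lot has volume at most $2q^r$. If its volume exceeds $q^r$, we divide it into a lot of volume $q^r$ and a remainder. All schedules are then admissible, and each cut adds at most $2\cdot\mathbf 1$ to the consumption of each family.

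An uncut term contributes at most $(y_i\pm\xi_iz_i)/2$ to $F^\pm$. This expression is nonnegative for the cuts as well. Hence, by (S2),

$$a_t(F^\pm)\le\sum_{i:\operatorname{week}(i)=t}\frac{y_i\pm\xi_iz_i}{2}+2b\,\mathbf 1=\tfrac12a_t(F)+2b\,\mathbf 1 .$$

In the counting case no special lot needs to be divided, which gives the first inequality of (2). Each cut then replaces one lot by at most two, one in each family, which gives the second. □

### 4.3 Few Cuts in Every Week

We use the following theorem of (Hobby and Rice, 1965). *For any $n$ integrable real functions $f_1,\dots,f_n$ on a bounded interval, there is a step function $\chi$ with values $\pm1$ and at most $n$ sign changes such that $\int\chi f_j=0$ for all $j$.*

This theorem only bounds the total number of cuts. A perturbation forces them to be evenly distributed. The resulting lemma is a vector version of the theorem of (Alishahi and Meunier, 2017).

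**Lemma 7.** *Every sequence with vectors in $\mathbb R^m$ has a splitting with at most $m$ cuts in each week.*

*Proof.* For each of the $T+1$ weeks, append $m$ auxiliary terms of that week. Draw their vectors independently and uniformly from the ball of radius $\eta$ centered at the origin.

Almost surely, every solution $\xi$ of (S2) has, in every week, at least $m$ coordinates outside $\{-1,1\}$. Indeed, if some week had fewer, one of its auxiliary terms would have coefficient $\pm1$. The vector of this term would then lie in one of finitely many affine subspaces of dimension less than $m$, determined by the other vectors. This event has probability zero. We fix auxiliary vectors for which it does not occur.

Place term $i$ on the interval $(i-1,i)$. For each week $t$ and each of the $m$ coordinates, consider the function equal to that coordinate of $z_i$ on the intervals of week $t$, and to zero elsewhere. Apply the Hobby–Rice theorem to these $m(T+1)$ functions, and set $\xi_i=\int_{i-1}^i\chi$. Then (S2) holds.

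Let the cuts be the terms whose open interval contains a sign change. Every week has at least $m$ cuts, and there are at most $m(T+1)$ sign changes. So every week has exactly $m$ cuts, and no sign change occurs at an integer. This gives (S1).

Finally, let $\eta$ tend to $0$ along a sequence for which the set of cuts is constant and $\xi$ converges. Deleting the auxiliary terms from the limit gives the required splitting. □

### 4.4 Repeated Halving

Let $\lambda$ be an admissible fractional plan whose schedules have $M$ lots in total, and let $J\ge1$. For each reference, take $\lfloor2^J\lambda(S)\rfloor$ copies of each schedule $S$ in the support. Complete them to $2^J$ schedules with copies of the cheapest one. At most $M$ copies are added in total, each with at most $M$ lots. The resulting family $F_J$ satisfies

$$c(F_J)\le2^Jc(\lambda),\qquad a_t(F_J)\le2^Ja_t(\lambda)+M^2\,\mathbf 1.\tag{3}$$

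We also need a compactness remark. If an admissible plan produces a volume $v$ of reference $r$ in some week, we can regroup this volume into $\lceil v/q^r\rceil$ admissible lots. This leaves the cost unchanged and does not increase the consumption. Such plans are described by their weekly volumes, which range over a compact set. On this set the cost is continuous and the consumption is lower semicontinuous. Upper bounds on cost and consumption therefore pass to the limit.

*Proof of Theorem 1.* Starting from $F_J$, apply Lemmas 7 and 6 with $b=m$, keep the cheaper family, and repeat. After $J$ steps we obtain a plan $P$ with $c(P)\le c(\lambda)$ and

$$a_t(P)\le2^{-J}a_t(F_J)+2b\left(1+\tfrac12+\tfrac14+\cdots\right)\mathbf 1\le a_t(\lambda)+\left(2^{-J}M^2+4b\right)\mathbf 1.\tag{4}$$

Let $J$ tend to infinity and use the compactness remark. □

*Proof of Theorem 2.* We work in the counting case, with $b=1$. This time we keep $F^+$ or $F^-$ uniformly at random at each step. The expected cost of the final plan is at most $c(\lambda)$.

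Fix a week $t$. The *excess* of a family $F$ of level $j$ is the integer $e=n_t(F)-2^j\lceil n_t(\lambda)\rceil$. By (3), initially $e\le M^2$. By (2), the excesses of $F^+$ and $F^-$ satisfy

$$e^\pm\le e/2+1,\qquad e^++e^-\le e+1 .$$

Let $j_0=\lceil2\log_2M\rceil$. By the first inequality and integrality, $e\le2$ from step $j_0$ on. The same inequality shows that once $e\le1$, this remains true. If $e=2$, the second inequality shows that one of $e^+$ and $e^-$ is at most $1$. The final excess thus exceeds $1$ with probability at most $2^{j_0-J}$.

With probability at least $1-T2^{j_0-J}$, the final plan has at most $\lceil n_t(\lambda)\rceil+1$ lots in every week $t\le T$. Since costs are nonnegative, for large $J$ one of these plans costs at most $c(\lambda)/(1-T2^{j_0-J})$. Let $J$ tend to infinity and use the compactness remark. □

## 5 A POLYNOMIAL ALGORITHM

It remains to replace Lemma 7 by an algorithm. The procedure of (Alon and Graur, 2021) alternates linear algebra with the division of undecided intervals, and it controls the total number of cuts. We need a bound in every week. The blanks give us the freedom to move cuts away from crowded weeks.

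**Lemma 8.** *Consider a sequence of $L\ge2$ terms with rational vectors in $\mathbb R^m$, in which the weeks of consecutive terms differ by at most one. A splitting with $O(m\log L)$ cuts in each week can be computed in polynomial time.*

*Proof.* A *piece* is a maximal run of uncut terms. We maintain a set of cuts and a vector $\xi\in[-1,1]^L$ that satisfies (S2) and is constant on each piece. A piece is *floating* if its value is not $\pm1$. We start with $\xi=0$ and no cut. A term keeps its value when it becomes a cut. Each round has three steps.

*Step 1: reducing the number of floating pieces.* With all other values fixed, the values of the floating pieces that satisfy (S2) and lie in $[-1,1]$ form a nonempty polytope. We move to a vertex of it. The columns of (S2) associated with the pieces that still float are then linearly independent. Consequently:

$(*)$ For every set $W$ of weeks, at most $m|W|$ floating pieces have all their weeks in $W$.

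*Step 2: requesting cuts.* Consider a floating piece with $\ell$ terms. Its weeks form an interval, consisting of $\sigma$ weeks. Let $x$ be a middle term, and let $\rho=\lceil\sigma/4\rceil$.

If $\sigma\le4$, we request a cut at $x$.

If $\sigma\ge5$, let the *core* be the maximal run of terms of the piece around $x$ whose weeks differ from that of $x$ by less than $\rho$. Suppose that the core does not reach the right end of the piece. Its part from $x$ rightwards then visits $\rho$ consecutive weeks, and we request one cut in that part, in any of these $\rho$ weeks. We do the same on the left.

Once the requests are served, each remaining part of the piece either lies on one side of $x$ or lies in the core. In the first case it has at most $\ell/2$ terms. In the second it spans at most $2\rho-1\le3\sigma/5$ weeks. In both cases the product $\ell\sigma$ is multiplied by at most $3/5$.

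*Step 3: serving the requests.* Each piece makes at most two requests. Each request can be served in any week of an interval of at least $\sigma/4$ weeks of the piece.

Let $W$ be an interval of weeks. A request whose interval is contained in $W$ comes from a piece that meets $W$ and spans at most $4|W|$ weeks. All these pieces have their weeks in a common interval of at most $9|W|$ weeks. By $(*)$, there are at most $18m|W|$ such requests. The same bound holds for an arbitrary set $W$, by summing over its maximal intervals. By Hall's theorem, all requests can be served with at most $18m$ cuts per week. A maximum flow computation finds such cuts.

Initially $\ell\sigma\le L^2$, so no floating piece remains after $O(\log L)$ rounds. Then (S1) holds. Each round multiplies the common denominator of $\xi$ by an integer of polynomial size, by Cramer's rule. The running time is thus polynomial. □

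*Proof of Theorem 3.* Take $J=\lceil2\log_2(2M)\rceil$, so that $F_J$ has $O(M^3)$ lots. Proceed as in the proof of Theorem 1, but insert blanks and use Lemma 8 in place of Lemma 7.

Blanks multiply the length of a sequence by at most $T+1$. A step with $b$ cuts per week adds at most $2b(T+1)$ lots to a family. By induction over the $J$ steps, all sequences have length polynomial in $MT$, and $b=O(\log(2MT))$. All volumes remain multiples of a fixed rational number determined by the input. Each step thus takes polynomial time, and (4) gives the result. □

## 6 LIMITS OF THE RESULTS

### 6.1 The Extra Setup Is Necessary

**Proposition 9.** *For every $N\ge1$, there is an instance with costs (1) such that $\mathrm{LP}(N,\infty)<\mathrm{OPT}(N,\infty)$.*

*Proof.* First let $N=1$, $T=4$ and $\gamma=1$, with no initial inventory. The table gives three references, with the production weeks of two schedules for each.

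| Reference | Demands | $h^r$ | First schedule | Second schedule |
|---|---|---|---|---|
| 1 | $(0,4,2,0)$ | $4$ | weeks 2 and 4, cost 2 | week 3, cost 4 |
| 2 | $(0,2,0,0)$ | $4$ | week 2, cost 0 | week 4, cost 4 |
| 3 | $(0,0,8,0)$ | $1/4$ | week 3, cost 0 | week 1, cost 4 |

Giving weight $1/2$ to each schedule yields a feasible fractional plan of cost $7$. We check that every feasible plan costs at least $8$. For references 1 and 2, producing early is worse than never producing.

- *Reference 3 has week 3.* Reference 1 pays at least $8$ unless it has week 2. If it does, references 1 and 2 pay at least $2+6$ when reference 1 also has week 4, and at least $4+4$ otherwise.
- *Reference 3 has week 2 but not week 3.* The three references pay at least $4+2+2$.
- *Reference 3 has neither week.* It pays at least $4$. Reference 1 also pays at least $4$ unless it has week 2. If it does, either reference 2 has week 3 and both pay at least $2$, or reference 2 pays at least $4$.

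For general $N$, add $N-1$ references with $h^r=1$ and demand $8$ in every week. A plan of cost less than $8$ must set them all up in every week. □

### 6.2 Overtime Is Necessary

**Proposition 10.** *Let $N\ge1$ and $k\ge0$ be integers. There is an instance with costs (1), and a feasible solution $\lambda$ of $\mathrm{LP}(N,1)$ with lots of volume at most $5/4$, with the following property. Every plan of cost at most $c(\lambda)$ with at most $N+k$ setups per week has, in some week, a volume of at least*

$$1+\frac1{24(k+1)^2}.$$

*For costs that only satisfy (C1) and (C2), this bound can be raised to $1+\frac1{12(k+1)}$.*

*Proof.* Let $R=2(k+1)$, $\eta=1/(2R)$, $T=R+1$ and $\gamma=2N$. For $i=1,\dots,R$, the *main* reference $i$ has demand $1+\eta$ in week $i+1$, and $h^i=1/i$. There are $N-1$ further references, each with demand $1/(2N)$ in week 1. For the second statement, we let early production of a main reference cost $1$ per unit, whatever the week. This satisfies (C1) and (C2). Set $\theta=1/R$ in the first case and $\theta=1$ in the second.

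In $\lambda$, main reference $i$ is produced entirely in week 1 with probability $\eta/(1+\eta)$, and entirely in week $i+1$ otherwise. The further references are produced in week 1. This fractional plan is feasible, and it costs $R\eta=1/2$.

Consider a plan of cost at most $1/2$, with at most $N+k$ setups and a volume of at most $1+\varepsilon$ per week. It sets up all further references in week 1, since omitting one costs at least $1$. So at least $R/2$ main references are not set up in week 1. Each of them has a volume of at least $\eta-\varepsilon$ assigned neither to week 1 nor to its due week.

Charge each unit of a main reference its cost, plus $1$ if it is produced in one of the weeks $2,\dots,T$. The charge is $1$ in week 1 and in the due week, and at least $1+\theta$ elsewhere. Hence

$$R(1+\eta)+\theta\,\frac R2\,(\eta-\varepsilon)\le\frac12+R(1+\varepsilon).$$

Since $R\eta=1/2$, we get $\varepsilon\ge\theta\eta/(2+\theta)\ge\theta/(6R)$. □

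With a constant number of extra setups, an excess volume proportional to the largest lot is thus unavoidable. The proof of Corollary 4(iii) applies to any feasible fractional plan under (C1) and (C2), and its trade-off has the optimal order $1/k$ in that class.

### 6.3 Complexity for $N=1$ and $N=2$

The complexity of these two cases is left open in (de Saint Germain et al., 2018). It follows from a known result. In broadcast scheduling, requests for pages arrive at integer times, and one page is broadcast in each slot. A broadcast serves all pending requests for its page. Minimizing the total waiting time is NP-hard (Erlebach and Hall, 2002).

**Proposition 11.** *For every fixed $N\ge1$, computing $\mathrm{OPT}(N,1)$ is NP-hard, even when the total demand is at most $1$.*

*Proof.* Take a broadcast instance with $n$ pages. An optimal solution serves all pending requests within any $n$ consecutive slots without arrivals. We can therefore shorten long gaps and assume that the arrival times are polynomially bounded.

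Let pages be references, and let each request be a unit of demand, due in the first slot in which it can be served. Let $T$ exceed the last due week by $n$, and set $\gamma=1$ and $h^r=T+1$. Early production is then worse than no production, and the last $n$ weeks leave room to serve all pending requests. Thus $\mathrm{OPT}(1,\infty)$ is the minimal total waiting time, up to a known additive constant.

For $N>1$, add $N-1$ references whose weekly demand is so large that they must be set up in every week. Finally, scale all demands so that their sum is at most $1$, which makes the capacity irrelevant. □

### 6.4 Random Demand

Suppose that there are finitely many scenarios of nonnegative demand, and that all production is fixed before week 1. Set $\tau(u)=T+1$ in the scenarios where unit $u$ is never demanded. The expectation of (1) is convex in $t$, and (C2) holds in each scenario. Theorems 1 to 3 therefore apply.

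They do not extend to adaptive policies. Let $N$ be even, and take two weeks, $3N$ references and no capacity. After week 1, the planner learns which $3N/2$ references, chosen uniformly at random, have a unit demand in week 2. This information can be encoded in the first demand of an additional, well-stocked reference.

A fractional policy produces one unit of each reference in week 1 with probability $1/3$, and completes the production in week 2. In each week and each scenario it uses $N$ setups in expectation, and it has no backorder. A true policy with fewer than $3N/2$ setups per week leaves more than $3N/2$ references unproduced in week 1. With probability at least $\binom{3N}{3N/2}^{-1}$, all demands fall on these references and a backorder occurs. For large $\gamma$, at least $N/2$ extra setups are thus needed to match the fractional cost.

## 7 CONCLUSION

For deterministic multi-item lot-sizing with holding and backorder costs, Manne's relaxation is accurate up to a constant number of lots in each week, for every horizon and every number of references. Without capacity, it is accurate up to exactly one setup per week.

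Two questions remain open. Our polynomial algorithm has a logarithmic excess, and we do not know whether a constant excess can be reached in polynomial time. For the linear costs (1) and lots of arbitrary size, the overtime needed with $k$ extra setups lies between the orders $1/k^2$ and $1/k$, and we have not determined it.

## REFERENCES

Alishahi, M. and Meunier, F. (2017). Fair splitting of colored paths. *The Electronic Journal of Combinatorics*, 24(3). arXiv:1704.02921.

Alon, N. and Graur, A. (2021). Efficient splitting of necklaces. In *ICALP 2021*. See also arXiv:2006.16613.

Bansal, N., Charikar, M., Krishnaswamy, R., and Li, S. (2014). Better algorithms and hardness for broadcast scheduling via a discrepancy approach. In *SODA 2014*.

de Saint Germain, E., Leclère, V., and Meunier, F. (2018). A stochastic multi-item lot-sizing problem with bounded number of setups. In *ICORES 2018*, pages 106–114.

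Dzielinski, B. P. and Gomory, R. E. (1965). Optimal programming of lot sizes, inventory and labor allocations. *Management Science*, 11(9):874–890.

Erlebach, T. and Hall, A. (2002). NP-hardness of broadcast scheduling and inapproximability of single-source unsplittable min-cost flow. In *SODA 2002*.

Gandhi, R., Khuller, S., Parthasarathy, S., and Srinivasan, A. (2006). Dependent rounding and its applications to approximation algorithms. *Journal of the ACM*, 53(3):324–360.

Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, 16(4):665–670.

Hogan, E., Scott, A., and Tsarev, D. (2026). Colour-balanced subgraphs. arXiv:2604.09449.

Levi, R., Lodi, A., and Sviridenko, M. (2008). Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. *Mathematics of Operations Research*, 33(2):461–474.

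Li, S. (2017). Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. In *SODA 2017*. arXiv:1610.02056.

Lovász, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2):151–160.

Manne, A. S. (1958). Programming of economic lot sizes. *Management Science*, 4(2):115–135.

Shmoys, D. B. and Tardos, É. (1993). An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474.

Trigeiro, W. W., Thomas, L. J., and McClain, J. O. (1989). Capacitated lot sizing with setup times. *Management Science*, 35(3):353–366.

Zangwill, W. I. (1969). A backlogging model and a multi-echelon model of a dynamic economic lot size production system: a network approach. *Management Science*, 15(9):506–527.
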